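# The Second Pivot: Comparison Bounds for Private Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-server protocol Piquantε of Keller et al. estimates $m$ quantiles of $n$ records with about $n\log(2m)$ secure comparisons. The factor 2 comes from enclosing each quantile between two pivots. We determine when the second pivot is needed. Our results are for equally spaced quantiles, $m<\sqrt n/\log^8 n$, polynomial domains of size at least $n^3$, and failure probability $o(1/\log(m+1))$. Put $K=m+1$.

Suppose the rank error is $o((n/K)^{1/4}/\log^3K)$, as under central differential privacy with constant $\varepsilon$. Then every randomized comparison algorithm needs $n\log K+\Omega(n)$ comparisons, which exceeds the entropy bound by a linear term. For pivot-based algorithms such as Piquantε we find the exact cost. When $K$ is a power of two, it is $n(\log K+1-1/K)\pm o(n)$.

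The exponent $1/4$ cannot be raised. For $K$ a power of two and constant $\varepsilon$, we give an $\varepsilon$-differentially private algorithm with rank error $\tilde O((n/K)^{1/4})$ that makes $n\log K+o(n)$ comparisons, and this count is optimal.

## 1 Introduction

When quantiles are computed on secret-shared data, comparisons are the main expense. Keller, Imola, Boninsegna, Pagh and Roy Chowdhury [1] designed Piquantε around this fact. Their protocol uses a sample to place one pivot slightly below and one slightly above each target quantile. It locates every record among these $2m$ pivots, and then processes the few records that fall inside a pair. The stated cost is $n\log(2m)$ comparisons, plus a term that is sublinear when $m$ is well below $\sqrt n$. They give no lower bound.

The $m$ equally spaced quantiles divide the records into $K=m+1$ classes, so entropy suggests a lower bound of $n\log K$. This leaves a gap of almost one comparison per record. The gap is substantial for small $m$: for quartiles, the entropy bound is only two comparisons per record.

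The same gap appears in classical multiple selection, where the entropy bound is achievable up to $O(n)$ [2, 3]. For the exact median, Cunto and Munro [4] proved that the excess is necessary. We know of no such result for randomized selection of many equally spaced ranks. Moreover, a private algorithm neither returns nor certifies an exact quantile, so lower bounds for exact selection do not apply to it.

**Our Contributions.** We show that the need for a second pivot depends on the rank error $E$. The table gives the optimal number of comparisons per record, up to $o(1)$. It assumes that $K$ is a power of two and uses the standing assumptions of Sec. 3. A *pivot algorithm* is one in which every comparison of two records involves one of $o(n/\log n)$ special records.

| Rank error $E$ | Pivot algorithms | All comparison algorithms |
|---|---|---|
| $o\big((n/K)^{1/4}/\log^3K\big)$ | $\log K+1-\frac1K$ | at least $\log K+\frac1{20}(1-\frac1K)$; exactly $\frac32$ if $K=2$ |
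| from $(n/K)^{1/4}\,\mathrm{polylog}\,n$ to $o\big(\sqrt{n/(K\log K)}\big)$ | $\log K$ | $\log K$ |

- **Piquantε's design is optimal among pivot algorithms at its accuracy** (Thms. 2 and 5). Quartiles, for example, need $2.75n-o(n)$ comparisons.
- **No comparison algorithm reaches the entropy bound at that accuracy** (Thm. 1). The proof does not use privacy. To our knowledge, the bound is new even for exact multiple selection.
- **The excess disappears just above error $(n/K)^{1/4}$**, even under differential privacy (Thms. 3 and 4). Quartiles then cost $2n+o(n)$ and the median costs $n+o(n)$.

Note that $\log K+1-1/K=\log(2m)+\Theta(1/m)$. The formula of [1], read literally in base two, is therefore low by $\Theta(n/m)$.

These are asymptotic results about comparison counts. Our upper bounds are mechanisms in the comparison model, and we do not analyze an MPC implementation of them.

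## 2 Background

### 2.1 Differential Privacy

A mechanism is $\varepsilon$-differentially private ($\varepsilon$-DP) if replacing one record changes the probability of every output event by a factor of at most $e^\varepsilon$. We use the binary tree mechanism in the following form.

**Fact 1** ([5, 6]). On an ordered domain of size $n^{O(1)}$, adding suitable data-independent noise to the vector of all prefix counts is $\varepsilon$-DP. With probability at least $1-n^{-3}$, every noise entry is $O(\log^3n/\varepsilon)$ in absolute value.

### 2.2 Log-Concavity and Correlation

An integer random variable is *log-concave* if its support is an interval and its probabilities satisfy $p_k^2\ge p_{k-1}p_{k+1}$. Such a variable is unimodal.

**Fact 2** (Stanley [7]). The position of a fixed element in a uniformly random linear extension of a finite poset is log-concave.

**Fact 3** ([8]). A log-concave integer random variable with variance $V$ has $\max_kp_k\le 2/\sqrt{1+4V}$.

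**Fact 4** (FKG inequality, in the form of [9]). If $X$ is uniform on a bounded set of positive volume that is closed under coordinatewise minimum and maximum, then any two bounded increasing functions of $X$ have nonnegative covariance.

**Fact 5** (Prékopa [10]). If $S\subseteq\mathbb R^a\times\mathbb R^b$ is convex with bounded sections, then $s\mapsto\mathrm{vol}\{w:(w,s)\in S\}$ is log-concave.

We also use the standard Chernoff, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities.

## 3 Problem Statement

**Notations.** Logarithms are in base two, $h$ is the binary entropy function, and $\log_+=\max(\log,0)$. Put $K=m+1$ and $N=n/K$. The least average leaf depth of a binary tree with $K$ leaves is
$$d(K)=\lfloor\log K\rfloor+2-2^{\lfloor\log K\rfloor+1}/K .$$
It lies in $[\log K,\log K+0.09]$ and equals $\log K$ for powers of two.

**Setting.** As in [1], the records $x_1,\dots,x_n$ are distinct elements of $D=\{0,\dots,|D|-1\}$. Let $\mathrm{rank}(v)$ be the number of records that are at most $v$. An output $(v_1,\dots,v_m)$ is *accurate* if $|\mathrm{rank}(v_j)-jN|\le E$ for all $j$. An algorithm *has error $E$* if its output is accurate with probability at least $1-\beta$ on every dataset.

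**Assumptions.** Limits are taken as $n\to\infty$, and the other parameters may depend on $n$. Throughout,
$$2\le K\le\sqrt n/\log^8n,\qquad n^3\le|D|\le n^{O(1)},\qquad E\ge1,\qquad \beta=o(1/\log K).$$

**Cost Model.** An algorithm adaptively asks questions "$x_a<x_b$?" or "$x_a\le v$?" for values $v$ of its choice. Randomness and all other computation are free. Its *cost* is the maximum, over datasets, of the expected number of questions. It can *read* a record by binary search, using $O(\log n)$ questions.

In a *pivot algorithm*, each run has a set of records that contains at least one side of every record–record comparison. The set may depend on the run, and its expected size is $o(n/\log n)$.

**Relation to Two-Server Protocols.** An honest execution of Piquantε can be simulated in this model. The simulator chooses the shuffles, noise and dummy records itself. It reads the sample and the records between paired pivots, which number $\tilde O((nm)^{2/3})$ for constant $\varepsilon$ and inverse-polynomial $\beta,\delta$. Every other record is compared only with public values. So for $m\le n^{1/2-\Omega(1)}$, Piquantε is a pivot algorithm up to $o(n)$ extra questions.

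The model does not cover protocols that process the bits of all records. Nor does it cover the interactive variant in [1], where clients compute their own bucket labels.

## 4 Technical Overview

### 4.1 Naive Approach

Two standard arguments suggest themselves. The first counts bits, but it cannot pass $n\log K$, the entropy of the class labels. The second counts the comparisons in a certificate of the answer. An approximate algorithm need not produce a certificate, and a certificate has only $O(n)$ comparisons. The two counts also cannot simply be added, because one comparison may contribute to both.

### 4.2 Key Ideas

**1. View the algorithm from one record.** Fix all records except one. The algorithm then acts as a binary search tree on the value of the remaining record. This gives a meaning to "pivot" for an arbitrary algorithm.

**2. Show that one pivot is not enough.** While about $N$ records near a quantile are unresolved, a pivot's rank is uncertain by about $\sqrt N$. The number of records between that pivot and the final answer is then uncertain by about $N^{1/4}$. Smaller error therefore forces a second pivot. Facts 2–4 make this argument rigorous for any pattern of comparisons.

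**3. Charge for two nearby pivots.** Two nearby pivots create a short interval in the record's tree. A convexity inequality shows that this is wasteful in one of two ways. Either the answer to the comparison was predictable, or the comparison located a record more precisely than its class label requires.

**4. Correct a pivot instead of adding one.** Once a pivot's rank is known, a sample tells us how far to move it. This replaces the rank error by roughly its square root, and it needs no further comparisons.

## 5 Lower Bounds

We first set up the record trees, then state the lemmas, and finally combine them. The proofs are in Apps. A and B.

### 5.1 Record Trees

We may assume that the cost is at most $n(\log K+2)$, since all our lower bounds are smaller. Draw $X_1,\dots,X_n$ independently and uniformly from $[0,K)$, and put $x_i=\lfloor|D|X_i/K\rfloor$. Answer the algorithm's questions using the $X_i$, and convert its outputs to $z_j=(v_j+1)K/|D|$. Stop any run after $n^{3/2}$ questions.

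A collision among the $x_i$ has probability at most $1/n$. So the expected number $T$ of questions is at most the cost plus $\sqrt n$, and $\beta$ grows by $O(\log n/\sqrt n)$. It suffices to bound $T$. From now on, ranks refer to the $X_i$.

Let $\tau$ be the transcript. All histories include the algorithm's coins, and all entropies are conditional on the coins. Given a history, $X$ is uniform on a *comparison polytope*. This is a subset of $[0,K]^n$ of positive volume defined by inequalities $X_a<X_b$, $X_a<c$ and $X_a>c$.

Fix the coins and the vector $X_{-i}$ of all records other than $i$. The values of $X_i$ that give the same first $t$ answers form an interval $I_i^t$. Write $I_i$ for the final interval. As $X_i$ and $t$ vary, these intervals form a binary tree $\mathcal T_i$ with root $[0,K]$. We call its split points *cuts*.

The value $X_i$ lands in a node $J$ with probability $|J|/K$. So for any property determined by the coins, $X_{-i}$ and the leaf,
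$$\mathbb E\,\#\{\text{leaves of }\mathcal T_i\text{ with the property}\}=K\,\mathbb E\,\frac{\mathbf 1[I_i\text{ has the property}]}{|I_i|}.\tag{1}$$
The same identity counts internal nodes if we sum over the times $t$ at which $I_i^t$ is split.

### 5.2 Accuracy Forces Two Cuts

**Lemma 1.** Let $X$ be uniform on a comparison polytope, and let $I_i$ be the range of $X_i$ given $X_{-i}$. For a constant $z$, let $R=\#\{i:X_i\le z\}$ and $V=\mathrm{Var}\,R$. Then:

(a) $R$ is unimodal, and $\Pr[R=k]\le V^{-1/2}$ for all $k$.

(b) $\sum_i\mathrm{Var}\,\mathbf 1[X_i\le z]\le V$.

(c) For $r>0$, $\ \sum_i\mathbb E\big[\mathbf 1[(z-r,z+r)\subseteq I_i]/|I_i|\big]\le 2V/r$.

Fix a constant $0<\rho\le1/16$, and define the *windows* $W_j=(j-\rho,j+\rho)$ for $j\in[m]$. A pair $(i,j)$ is *good* if $\mathcal T_i$ has at least two cuts in $W_j$, and *bad* otherwise.

**Lemma 2.** If $E=o(N^{1/4}/\log^3K)$, then the expected number of bad pairs is $o(nK/\log K)$.

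### 5.3 The Price of Two Cuts

Let $\theta_t$ be the probability of the answer "yes" to question $t$, given the preceding history. We measure the two kinds of waste by
$$\Gamma=\mathbb E\sum_t\big(1-h(\theta_t)\big),\qquad \Xi=\sum_i\mathbb E\log_+\frac1{|I_i|}.$$

**Lemma 3.** If $E=o(\sqrt{N/\log K})$, then $T\ge n\log K+\Gamma+\Xi/2-o(n)$.

The next lemma concerns one comparison. By (1), its quantity $x$ counts short nodes that are split off from long ones.

**Lemma 4.** Let $X$ be uniform on a comparison polytope. Let $B$ be a constant or a coordinate other than $X_a$. Let $(L,U)$ be the range of $X_a$ given $X_{-a}$, and put $\sigma=B-L$ and $\ell=U-L$. Define
$$\theta=\Pr[X_a<B],\qquad x=\mathbb E\,\frac{\mathbf 1[0<\sigma\le\frac18,\ \ell>\frac23]}{\ell},\qquad y=\Pr\big[X_a<B,\ \sigma\le\tfrac13<\ell\big].$$
Then $x\le 11y+4(\frac25-\theta)_+$.

### 5.4 Putting It All Together

**Theorem 1.** Every algorithm with error $E=o(N^{1/4}/\log^3K)$ has cost at least
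$$n\Big(\log K+\frac{1-1/K}{20}\Big)-o(n).$$
For $K=2$, its cost is at least $3n/2-o(n)$.

**Theorem 2.** Every pivot algorithm with error $E=o(N^{1/4}/\log^3K)$ has cost at least $n\big(d(K)+1-1/K\big)-o(n)$.

**Theorem 3.** Every algorithm with error $E=o(\sqrt{N/\log K})$ has cost at least $n\log K-o(n)$.

Theorem 3 is immediate from Lemma 3. All three theorems also apply to classical selection algorithms, which return records instead of values, because reading the $m$ returned records costs $o(n)$.

## 6 Upper Bounds

### 6.1 One Pivot per Quantile

Write $F(v)=\mathrm{rank}(v)$, with $F(-1)=0$. Fix a search tree with $K$ leaves, all at depth $\lfloor\log K\rfloor$ or $\lceil\log K\rceil$. Label its internal nodes $1,\dots,m$ from left to right. Let $\mathcal J$ be the set of labels in its top $\max(0,\lfloor\log K-\log\log n\rfloor)$ levels. Only these labels, a vanishing fraction, will receive two pivots.

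> **Mechanism OnePivot**
>
> 1. Sample each record with probability $\gamma=1/\log^2n$, and read the sample. Let $F_S$ be its rank function.
> 2. Draw independent noise vectors $\eta,\eta'$ as in Fact 1, each with budget $\varepsilon/2$. Define $\tilde F=F+\eta$ and $\tilde G=(F_S+\eta')/\gamma$.
> 3. Let $\mathsf{Move}(u,r)$ be the least $v\in D$ that minimizes $|\tilde F(u)+\tilde G(v)-\tilde G(u)-r|$.
> 4. Set $u_0=-1$, and set $u_j=\mathsf{Move}(-1,jN)$ for $j\in\mathcal J$.
> 5. For $j\in[m]$, set $w_j=\mathsf{Move}(u_{j'},jN)$, where $j'$ is the largest element of $\mathcal J\cup\{0\}$ that is at most $j$.
> 6. Output $v_j=\mathsf{Move}(w_j,jN)$ for $j\in[m]$.

The function $F$ is evaluated only at the points $u_j$ and $w_j$. One descent of the search tree per record supplies almost all of these values.

**Theorem 4.** For $n^{-1/4}\le\varepsilon\le1$, OnePivot is $\varepsilon$-DP. With probability at least $1-n^{-2}$, all its rank errors are $O\big((N^{1/4}+1/\varepsilon)\log^{12}n\big)$. It can be run as a pivot algorithm of cost $n\,d(K)+o(n)$.

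### 6.2 Two Pivots per Quantile

For completeness, we give the cost of the two-pivot method of [11, 1] when its comparisons are ordered optimally.

**Theorem 5.** A pivot algorithm of cost $n\big(d(K)+1-1/K\big)+o(n)$ determines every order statistic whose rank is within $\sqrt n$ of some $jN$, $j\in[m]$.

For constant $\varepsilon$ and inverse-polynomial $\beta,\delta$, these order statistics include everything that the slicing mechanism of [12, 1] uses. Theorem 2 is therefore tight at central-DP accuracy. The proofs of Theorems 4 and 5 are in App. C.

## 7 Related Work

**Private quantiles.** Piquantε [1] adapts the central mechanism of Imola et al. [12] to two servers. Our question comes from its runtime analysis. OnePivot borrows from it the combination of sampled pivots and noisy prefix counts.

**Selection.** Floyd and Rivest [11] find the median with $3n/2+o(n)$ expected comparisons. Cunto and Munro [4] prove this optimal, and they also treat the median together with the extremes. The case $K=2$ of Theorem 1 extends their bound to error $o(n^{1/4})$, and its final step adapts their symmetry argument.

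For multiple selection, Kaligosi et al. [2] come within $O(n)$ of the information bound. Jiménez and Martínez [3] reduce the excess to $n+o(n)$; see the account in [13]. Theorem 1 shows that a linear excess is necessary throughout our range of $m$.

Dumitrescu [14] finds and certifies an element within about $n^{3/4}$ ranks of the median using $n+o(n)$ comparisons. OnePivot reaches error $\tilde O(n^{1/4})$ at that cost, without a certificate.

**Techniques.** Order polytopes and log-concavity were applied to sorting by Kahn and Saks [15]. The exponent $1/4$ is familiar from the Bahadur–Kiefer representation of sample quantiles [16]. Refinement that takes the square root of a rank error also appears in random-order streaming [17].

## 8 Conclusion

At central-DP accuracy, no pivot algorithm saves a linear number of comparisons over the two-pivot design, and no comparison algorithm attains the entropy bound. At rank error $\tilde O((n/K)^{1/4})$, one pivot suffices for almost every quantile. For unrestricted algorithms with $K>2$ and small error, the exact linear term remains open. When $K$ is a power of two, the excess per record lies between $(1-1/K)/20$ and $1-1/K$.

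## References

[1] H. Keller, J. Imola, F. Boninsegna, R. Pagh, A. Roy Chowdhury. Piquantε: Private quantile estimation in the two-server model. arXiv:2509.14035, 2025.

[2] K. Kaligosi, K. Mehlhorn, J. I. Munro, P. Sanders. Towards optimal multiple selection. ICALP 2005.

[3] R. M. Jiménez, C. Martínez. Interval sorting. ICALP 2010.

[4] W. Cunto, J. I. Munro. Average case selection. J. ACM 36(2), 1989.

[5] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[6] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC 14(3), 2011.

[7] R. P. Stanley. Two combinatorial applications of the Aleksandrov–Fenchel inequalities. J. Combin. Theory A 31, 1981.

[8] S. Bobkov, A. Marsiglietti, J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. Combin. Probab. Comput. 31, 2022.

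[9] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal. 10, 1980.

[10] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.

[11] R. W. Floyd, R. L. Rivest. Expected time bounds for selection. Comm. ACM 18(3), 1975.

[12] J. Imola et al. Differentially private quantiles with smaller error. 2025.

[13] J. Barbay, A. Gupta, S. S. Rao, J. Sorenson. Near-optimal online multiselection in internal and external memory. arXiv:1206.5336.

[14] A. Dumitrescu. Finding a mediocre player. CIAC 2019; arXiv:1901.09017.

[15] J. Kahn, M. Saks. Balancing poset extensions. Order 1, 1984.

[16] J. Kiefer. On Bahadur's representation of sample quantiles. Ann. Math. Statist. 38, 1967.

[17] S. Guha, A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. SIAM J. Comput. 38(5), 2009.

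## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

**(a)** We may assume that $z$ and all constants in the constraints lie in $(0,K)$. Let $Y_1<\dots<Y_s$ be the order statistics of $s$ further uniform points. Replace each constant $c$, including $z$, by $Y_{\lceil cs/K\rceil}$. For large $s$, the constraints and the chain $Y$ define a poset on $n+s$ elements.

Take independent uniform $X_i$, independent of $Y$, and condition on these constraints. The relative order of the $n+s$ points is then a uniform linear extension. The number of $X_i$ below $Y_{\lceil zs/K\rceil}$ is the position of that element minus a constant. By Fact 2, it is log-concave.

As $s\to\infty$, each $Y_{\lceil cs/K\rceil}$ tends to $c$ in probability. The original constraints have positive probability, so this count converges in law to $R$. Unimodality and the bound of Fact 3 pass to the limit on the finite set $\{0,\dots,n\}$.

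**(b)** The polytope is closed under coordinatewise minimum and maximum. By Fact 4, the indicators have nonnegative covariances.

**(c)** Let $p_i=\Pr[X_i\le z\mid X_{-i}]$. If $(z-r,z+r)\subseteq I_i$, then $p_i(1-p_i)\ge r/(2|I_i|)$. Also $\mathbb E[p_i(1-p_i)]\le\mathrm{Var}\,\mathbf 1[X_i\le z]$. Sum over $i$ and apply (b). ∎

We record two observations for later use. Call a final transcript *reliable* if, given it, the output is accurate with probability at least $1/2$. A transcript is unreliable with probability at most $2\beta$. For a reliable transcript, Lemma 1(a) gives
$$V_j:=\mathrm{Var}\big(\mathrm{rank}(z_j)\mid\tau\big)\le4(2E+1)^2\le36E^2\quad\text{for all }j.\tag{2}$$
Second, for fixed $\rho$, DKW and the bound on $K$ show that with probability $1-n^{-\omega(1)}$,
$$|\mathrm{rank}(z)-zN|\le\rho N/20\quad\text{for all }z\in[0,K].\tag{3}$$

### A.2 Proof of Lemma 2

Implied constants may depend on $\rho$. Set
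$$\lambda=\min\{(N^{1/4}/E)^{1/3},\ \log^2n\},\qquad\Delta=\sqrt N/\lambda^4,\qquad\delta=\Delta/N,\qquad M=\lceil N/\lambda\rceil.$$
Then $\lambda/\log K\to\infty$, $E^2/\Delta\le\lambda^{-2}$ and $\delta\to0$. For large $n$, we also have $\Delta\ge n^{1/5}$.

Let $\mathcal G$ be the event that (3) holds and every subinterval of $[0,K]$ of length $\delta$ contains between $\Delta/2$ and $2\Delta$ records. Chernoff bounds on a grid of mesh $\delta/10$ give $\Pr[\mathcal G]=1-n^{-\omega(1)}$.

Let $Q_{ij}$ be the $\lfloor jN\rfloor$-th smallest coordinate of $X_{-i}$. We always have $|\mathrm{rank}(Q_{ij})-jN|\le1$. On $\mathcal G$, we also have $|Q_{ij}-j|\le\rho/10$.

Call a bad pair *far* if $\mathcal T_i$ has no cut within $2\delta$ of $Q_{ij}$, and *near* otherwise. Both properties depend only on $X_{-i}$ and the coins.

**Far pairs.** By (1), their expected number is
$$K\,\mathbb E\sum_{i,j}\frac{\mathbf 1[(i,j)\text{ is far and }Q_{ij}\in I_i]}{|I_i|}.\tag{4}$$
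Every nonzero term has $|I_i|\ge2\delta$, so runs outside $\mathcal G$ contribute $o(1)$.

On $\mathcal G$, every nonzero term has $|I_i|\ge\rho/2$. Indeed, $W_j$ contains at most one cut, so $I_i$ extends from $Q_{ij}$ to one end of $W_j$. Also, at most $|I_i|+2$ indices $j$ have $Q_{ij}\in I_i$. The sum in (4) is therefore $O(n)$ on $\mathcal G$. Hence runs with an inaccurate output or an unreliable transcript contribute $O(\beta nK)$.

In each remaining run, $|\mathrm{rank}(z_j)-\mathrm{rank}(Q_{ij})|\le E+1<\Delta/2$, and so $|z_j-Q_{ij}|\le\delta$. A nonzero term then has $(z_j-\delta,z_j+\delta)\subseteq I_i$. Condition on the reliable transcript, and apply Lemma 1(c) and (2). These runs contribute at most
$$K\cdot m\cdot 72E^2/\delta\le72\,nK\,E^2/\Delta\le 72\,nK/\lambda^2.$$

**Near pairs.** Say that a run has a *hit* for $(i,j)$ when record $i$ is compared with a constant or record of value $B$ and, just before the answer,
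$$W_j\subseteq I_i^t,\qquad|X_i-j|<\rho/2,\qquad|B-j|\le\rho/4,\qquad|\mathrm{rank}(B)-jN|\le5\Delta.$$
After a hit, the interval of record $i$ no longer contains $W_j$. So each pair has at most one hit.

Suppose that $(i,j)$ is near, $\mathcal G$ holds, and $|X_i-j|<\rho/2$. The cut within $2\delta$ of $Q_{ij}$ lies within $\rho/4$ of $j$, and its rank is within $5\Delta$ of $jN$. It is the only cut in $W_j$, so the node that it splits contains all of $W_j$. The run visits this node, and so it has a hit for $(i,j)$.

The event $|X_i-j|<\rho/2$ has probability $\rho/K$ and is independent of $X_{-i}$ and the coins. Therefore
$$\mathbb E\,\#\text{near pairs}\le(K/\rho)\,\mathbb E\,\#\text{hits}+o(1).\tag{5}$$

For each $j$, order the hits by time and discard the last $M$. This discards at most $KM$ hits in total.

Consider a remaining hit, and put $r=3\rho/4$. Intervals only shrink over time. So at the time of this hit, each of the $M$ records in the discarded hits for $j$ has an interval containing $W_j$. These records also lie within $\rho/2$ of $j$. Hence $Y\ge M-1$, where $Y$ counts the records $k$, other than the one supplying $B$ (if any), such that
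$$X_k\in(B-r,B+r)\subseteq I_k^t.$$

Now fix a history and one record $i$ of the next question. Condition also on the value $B$ of the other side. The records not fixed by this conditioning are uniform on a comparison polytope. Let $V$ be the conditional variance of $\mathrm{rank}(B)$. We bound the probability of a remaining hit in two ways.

- Lemma 1(c) gives $\mathbb EY\le2r\cdot2V/r=4V$. So $\Pr[Y\ge M-1]=O(V/M)$.
- A unimodal law $(p_k)$ gives mass at most $2\max_kp_k+1/\lfloor N\rfloor$ to any set of integers spaced at least $\lfloor N\rfloor$ apart. By Lemma 1(a), $\mathrm{rank}(B)$ is within $5\Delta$ of some $jN$ with probability $O(\Delta/\sqrt V+\Delta/N)$.

Use the first bound if $V\le(\Delta M)^{2/3}$ and the second otherwise. In either case, the probability of a remaining hit is
$$O\big((\Delta^2/M)^{1/3}+\Delta/N\big)=O(\lambda^{-2}).$$
Summing over questions, and using $T=O(n\log K)$, we obtain
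$$\mathbb E\,\#\text{hits}\le KM+O(T/\lambda^2)=O(n/\lambda).$$

With (5) and the bound on far pairs, the expected number of bad pairs is $O(nK(\beta+1/\lambda))=o(nK/\log K)$. ∎

### A.3 Proof of Lemma 3

Let $C_i=\lfloor X_i\rfloor$ and $C=(C_1,\dots,C_n)$, so that $H(C)=n\log K$.

**The transcript almost determines $C$.** Define
$$C_i'=\#\{j:X_i>z_j\},\qquad\hat C_i=\#\{j:\Pr[X_i>z_j\mid\tau]>\tfrac12\}.$$
Choose $i$ uniformly at random. Since $\min(p,1-p)\le2p(1-p)$, Lemma 1(b) and (2) give
$$\Pr[C_i'\ne\hat C_i]\le2\beta+72E^2/N.$$

Fix $\rho$. If the output is accurate and (3) holds, then $|z_j-j|\le\rho$ for all $j$. In that case $|C_i-C_i'|\le1$, and $C_i=C_i'$ unless $X_i$ is within $\rho$ of an integer.

So $Z=C_i-\hat C_i$ satisfies $\Pr[|Z|>1]=o(1/\log K)$ and $q:=\Pr[Z\ne0]\le2\rho+o(1)$. Since $\hat C_i$ is a function of $\tau$,
$$H(C\mid\tau)/n\le H(Z)\le h(q)+2q+\Pr[|Z|>1]\log(2K).$$
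As $\rho$ is arbitrary, $H(C\mid\tau)=o(n)$. The chain rule gives $H(\tau)=\mathbb E\sum_th(\theta_t)$. Therefore
$$T=\Gamma+H(\tau)=\Gamma+n\log K-o(n)+H(\tau\mid C).$$

**The information beyond $C$.** Expand $H(\tau\mid C,X_{-i})$ by the chain rule over answers. Questions that do not involve record $i$ contribute zero. At each history, any other question contributes at most what it contributes to $H(\tau\mid C)$, because conditioning reduces entropy. A question involves at most two records, so
$$\sum_iH(\tau\mid C,X_{-i})\le2H(\tau\mid C).$$
Given $C$ and $X_{-i}$, the observed transcript has probability $|I_i\cap[C_i,C_i+1)|\le\min(1,|I_i|)$. The left side is thus at least $\Xi$. ∎

### A.4 Proof of Lemma 4

Let $P$ be the polytope, and let $P'$ be its projection along coordinate $a$. Let $\mu$ be Lebesgue measure on $P'$ divided by $\mathrm{vol}(P)$. Then $X_{-a}$ has law $\ell\,d\mu$.

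On $P'$, the function $L$ is a maximum of affine functions, $U$ is a minimum of affine functions, and $B$ is affine. So $\sigma$ and $\ell$ are concave. By Fact 5,
$$G(s,l)=\mu\{\sigma>s,\ \ell>l\}$$
is log-concave on $[0,\infty)^2$. It is also nonincreasing in each argument. Put $g(s)=G(s,\frac13)$, $A=G(0,0)$ and $p=G(0,\frac23)$. The definitions give
$$x\le p,\qquad x\le g(0)-g(\tfrac18),\qquad y=\int_0^{1/3}\big(g(s)-g(\tfrac13)\big)\,ds,$$
$$\int_0^\infty G(0,l)\,dl\le\int\ell\,d\mu=1,\qquad\theta=\int\min(\sigma_+,\ell)\,d\mu\le\int_0^\infty G(s,0)\,ds.$$
We may assume that $x>0$.

**Step 1: $\int_0^\infty g\ge\theta x/3$.** For $0\le l\le\frac23$, log-concavity gives $G(0,l)\,G(0,\frac23-l)\ge Ap$. By the AM–GM inequality,
$$1\ge\int_0^{2/3}G(0,l)\,dl\ge\tfrac23\sqrt{Ap}.$$
Hence $\sqrt{p/A}\ge\frac23p$. The point $(s,\frac13)$ is the midpoint of $(0,\frac23)$ and $(2s,0)$, and $G(2s,0)\le A$. So
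$$g(s)\ge\sqrt{p\,G(2s,0)}\ge\sqrt{p/A}\;G(2s,0)\ge\tfrac23\,p\,G(2s,0).$$
Integrating over $s$ proves the claim.

**Step 2: $x\min(\theta,\frac25)\le4.25\,y$.** If $g(\frac13)=0$, then $y=\int_0^\infty g$ and Step 1 suffices. Otherwise, write $g(\frac13)=e^{-u}g(0)$. Here $u>0$ because $x>0$.

By log-concavity, $g(s)\ge g(0)e^{-3us}$ for $s\le\frac13$, and the reverse inequality holds for $s\ge\frac13$. Put $\varphi(u)=1-(1+u)e^{-u}$. These bounds give
$$y\ge\frac{g(0)\varphi(u)}{3u},\qquad x\le\frac{3u\,g(0)}8,$$
$$\int_0^\infty g-y=\frac{g(1/3)}3+\int_{1/3}^\infty g\le\frac{g(0)(1-\varphi(u))}{3u}.$$
The function $\varphi$ is increasing, and $\varphi(u)/u^2=\int_0^1te^{-ut}dt$ is decreasing. Also $\varphi(\frac52)>0.71$.

- If $u\le\frac52$, the first two inequalities give $y\ge\frac89x\,\varphi(u)/u^2\ge\frac{0.71}3\cdot\frac25\,x$.
- If $u\ge\frac52$, the first and third inequalities and Step 1 give $y\ge\varphi(u)\int_0^\infty g\ge\frac{0.71}3\,\theta x$.

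Since $3/0.71<4.25$, the claim follows.

**Step 3.** By its definition, $x\le\frac32$. Therefore
$$\tfrac25x=x\min(\theta,\tfrac25)+x(\tfrac25-\theta)_+\le4.25\,y+\tfrac32(\tfrac25-\theta)_+.$$
Multiplying by $\frac52$ proves the lemma. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

**General $K$.** Take $\rho=1/16$. For each good pair $(i,j)$, choose a leaf of $\mathcal T_i$ inside $W_j$. Let $A_{ij}$ be its highest ancestor, possibly the leaf itself, of length at most $\frac18$. Let $A'_{ij}$ be the parent of $A_{ij}$.

Different windows are at least $\frac78$ apart, so a node of length at most $\frac23$ meets at most one window. We count two kinds of good pairs.

*Pairs with $|A'_{ij}|\le\frac23$.* For fixed $i$, these parents are pairwise disjoint, since tree nodes are nested or disjoint. Their lengths $l$ lie in $(\frac18,\frac23]$, where $l\log(1/l)\ge\frac38$.

The value $X_i$ falls in such a parent with probability $l/K$, and then $|I_i|\le l$. Each parent thus contributes at least $3/(8K)$ to $\mathbb E[\log_+(1/|I_i|)\mid X_{-i}]$. The expected number of these pairs is at most $\frac83K\Xi$.

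*Pairs with $|A'_{ij}|>\frac23$.* For fixed $i$, the nodes $A_{ij}$ are distinct. Each is a child of length at most $\frac18$ of a node longer than $\frac23$. By (1) for internal nodes, the expected number of such children is $K\,\mathbb E\sum x$.

Here $x$ is the quantity of Lemma 4 for the current polytope. The sum runs over all questions, the one or two records in each question, and the left and right child. For right children we apply the lemma after the reflection $X\mapsto K-X$.

Each corresponding $y$ is the conditional probability that the record enters a child of length at most $\frac13$ from a node longer than $\frac13$. This happens at most once per record, and it implies $|I_i|\le\frac13$. So
$$\mathbb E\sum y\le\sum_i\Pr[|I_i|\le\tfrac13]\le\Xi/\log3.$$

For question $t$, at most two terms have $\theta=\theta_t$, and the other terms, also at most two, have $\theta=1-\theta_t$. At most one of these two values is below $\frac25$. Moreover,
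$$\max_\theta\,(h(\theta)-\theta)=\log\tfrac32<\tfrac35,$$
so $(\frac25-\theta)_+\le1-h(\theta)$. Lemma 4 now gives
$$\mathbb E\sum x\le11\,\Xi/\log3+8\Gamma\le7\Xi+8\Gamma.$$

By Lemma 2, the expected number of good pairs is $n(K-1)-o(nK)$. Adding the two counts and dividing by $K$,
$$n(1-1/K)-o(n)\le(\tfrac83+7)\,\Xi+8\Gamma\le20\,(\Xi/2+\Gamma).$$
Lemma 3 completes the proof of the general bound.

**The median.** Let $K=2$, and fix any $\rho$. Charge a question to record $i$ if it compares $X_i$ with a value strictly closer to $1$. No question is charged twice.

Suppose $(i,1)$ is good. For $\rho<u<1$, consider the paths of the points $1-u$ and $1+u$ in $\mathcal T_i$. They coincide up to their first cut $c$ in $(1-u,1+u)$, which is charged on both paths.

There is a second cut $c'$ in this interval, say with $c'<c$. After the split at $c$, the node containing $1-u$ has $c'$ in its interior, but the final leaf does not. So the path of $1-u$ has another cut in $(1-u,c']$, which is also charged.

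The two paths thus receive at least three charges in total. Averaging over $u$ and using Lemma 2 gives $T\ge\frac32(1-\rho)(n-o(n))$. Finally, let $\rho\to0$. ∎

### B.2 Proof of Theorem 2

Whenever the algorithm compares two unread records, read both. The pairs read in this way are disjoint, and each contains a special record. So the extra cost is $o(n)$. Every question can now be put as a comparison of one record with a constant. Hence $T$ is at least the sum over $i$ of the expected depth of $X_i$ in $\mathcal T_i$.

**Repairing bad windows.** Fix $\rho$, and consider a tree with $b$ bad windows. Add cuts so that every window has at least two, subdividing each affected leaf by a balanced tree of depth $O(\log K)$.

An affected leaf meets a bad window and contains no good window. All its points are therefore within distance 2 of the center of a bad window. So the affected leaves have total length at most $4b$, and the average depth grows by $O(b\log K/K)$. By Lemma 2, the expected total growth over all records is $o(n)$.

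**Trees with no bad window.** For $u\in(0,1)$, consider the $K$ points $u,1+u,\dots,K-1+u$.

Suppose $\rho<u<1-\rho$. The points lie in different leaves, and between each two consecutive points there is a further leaf inside a window. Prune the tree to these $2K-1$ leaves, which does not increase any depth.

Now delete the $K-1$ window leaves one at a time. Each deletion lifts the sibling subtree by one level. That subtree contains a leaf adjacent to the deleted one, and so it contains one of our points. The final tree has $K$ leaves, so its total depth is at least $K\,d(K)$. The original total depth of the points was thus at least $K\,d(K)+K-1$.

For any other $u$, three consecutive points span a whole window, so each leaf holds at most two points. Kraft's inequality then gives average depth at least $\log K-1\ge d(K)-2$.

Integrating over $u$, the average depth is at least $d(K)+1-1/K-6\rho$. Finally, let $\rho\to0$. ∎

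## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 4

**Privacy.** The full vectors $\tilde F$ and $\tilde G$ are each $\varepsilon/2$-DP, and the output is a function of them. The implementation below always computes this function exactly.

**Utility.** Put $\Lambda=\log^6n$. Apply Fact 1, and apply Bernstein's inequality to each of the $O(n^2)$ ranges of consecutive records. For large $n$, with probability at least $1-n^{-2}$, all $u$ and $v$ satisfy $|\tilde F(u)-F(u)|\le\Lambda/\varepsilon$ and
$$\big|\tilde G(v)-\tilde G(u)-(F(v)-F(u))\big|\le\Lambda\big(\sqrt{|F(v)-F(u)|}+1/\varepsilon\big).$$
Assume that this event holds.

Let $1\le r\le n$ and $v=\mathsf{Move}(u,r)$. Put $a=|F(u)-r|$ and $e=|F(v)-r|$. Since the records are distinct, some $v^*$ has $|F(v^*)-r|\le1$. Comparing the objective at $v$ and at $v^*$ gives
$$e\le1+4\Lambda/\varepsilon+\Lambda\sqrt{a+1}+\Lambda\sqrt{a+e}.$$
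Using $\Lambda\sqrt e\le(e+\Lambda^2)/2$, we obtain, for large $n$,
$$e\le4\Lambda\sqrt a+2\Lambda^2/\varepsilon.\tag{6}$$

We apply (6) three times, using $1/\varepsilon\le n^{1/4}\le\sqrt N$ and $N\ge\sqrt n\log^8n$.

- Each $u_j$ has rank error at most $5\Lambda\sqrt n=o(N)$.
- The subtrees below $\mathcal J$ have at most $4\log n$ leaves, so Step 5 has $a=O(N\log n)$. Each $w_j$ therefore has rank error $O(\Lambda^2\sqrt N)=o(N)$.
- Each $v_j$ then has rank error $O(\Lambda^2(N^{1/4}+1/\varepsilon))$.

**Cost.** Reading the sample costs $O(\gamma n\log n)=o(n)$ in expectation.

Send every record through the top levels of the search tree, using the pivots $u_j$. This gives all the values $F(u_j)$. After Step 5, continue each descent using the pivots $w_j$ with $j\notin\mathcal J$. This gives their ranks too. Every leaf receives $(1+o(1))N$ records, and the leaf depths differ by at most one. So the descents cost $n\,d(K)+o(n)$.

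For $j\in\mathcal J$, the value $w_j$ lies in one of the two leaves adjacent to $u_j$. Comparing it with the records in those leaves gives $F(w_j)$. This costs $O(|\mathcal J|N)=O(n/\log n)$ in total.

If the pivots are out of order, or some $w_j$ lies outside those two leaves, read all records instead. No run costs more than $O(n\log n)$, so runs outside the assumed event add $o(1)$ to the expectation. ∎

### C.2 Proof of Theorem 5

Run Steps 1–3 of OnePivot with $\varepsilon=1$, and set $u_j^\pm=\mathsf{Move}(-1,\,jN\pm10\Lambda\sqrt n)$. By (6), with probability at least $1-n^{-2}$, each of these pivots is within $5\Lambda\sqrt n$ ranks of its target.

First, locate every record among the lower pivots $u_j^-$, at cost $n\,d(K)+o(n)$. Next, compare $u_j^+$ with the records in the leaf immediately to the right of $u_j^-$. This costs $(K-1)(1+o(1))N$ in total. Finally, read the records in the intervals $(u_j^-,u_j^+]$, at cost $O(K\Lambda\sqrt n\log n)=o(n)$.

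The exact ranks of these records are now known, and they include all the required ranks. If the pivots are out of order or a required rank is missing, read all records. This adds $o(1)$ to the expected cost. ∎
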